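# A Threshold Formula for Dependence in Labeled Graphs under Arbitrary Mismatches

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether dependence between two labeled graphs can be detected depends on their sparsity, their labels, and what is known about the node correspondence. So far the answer has been worked out one model at a time. We give a single formula for graphs with independent edges and labels, in which each entry of one graph is copied to the other with some probability $\rho$. It holds at all densities, for all finite alphabets, and under every probability law for the unknown, possibly partial, correspondence. Give a labeled subgraph with $k$ entries the weight $\rho^{2k}$, times the probability that two independent alignments put it in the same place. Up to a universal constant factor in $\rho$, reliable detection is impossible exactly when the common part of the graphs lies, with non-vanishing probability, in a hereditary family of bounded total weight. As applications, we find the threshold for sparse labeled graphs under a partly correct alignment. We also show that structure and labels can jointly reveal dependence that each misses by an unbounded factor.

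## 1 Introduction

Two protein networks, or two parts of a citation graph, rarely come with an exact correspondence between their nodes. Papagiannis, Prabantu, Grama and Szpankowski [15] ask how to test such labeled graphs for dependence when the available alignment contains mismatches. They propose a statistic that combines edges and labels, and they bound its false-positive rate. Behind this proposal lies a question about all statistics: *given the graph model and the kind of mismatch, how strong must the dependence be for any test to find it?*

We answer this question up to a universal constant. The answer is simplest when the alignment is uniformly distributed on a group $\Gamma$ and every edge and label has correlation $\rho$. The *common pattern* of the graphs consists of the edges and labels that one inherits from the other. Let $\rho_E$ be the largest $\rho$ for which some $\Gamma$-invariant family $\mathcal F$ of patterns, closed under taking subsets, satisfies

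$$\mathbb P(\text{the common pattern lies in }\mathcal F)\ge\tfrac12,\qquad \sum_{[F]\in\mathcal F/\Gamma}\rho^{2|F|}\le 2. \tag{1}$$

Then no test beats guessing when $\rho\ll\rho_E$, and some test has vanishing error when $\rho\gg\rho_E$. This holds for every group and every density. The statement has the form of the Kahn–Kalai conjecture [9], proved by Park and Pham [16]: a counting obstruction is the only obstruction. Here no logarithmic factor is lost.

**Contributions.**

1. We bound the optimal testing error from both sides by one combinatorial series (Theorem 3.4). The bounds are non-asymptotic and allow any law for the alignment. Their constants do not depend on the graph size, the densities, the alphabets or that law.

2. We locate the threshold for sparse labeled Erdős–Rényi graphs when the alignment is correct on $k$ unknown nodes (Theorem 4.1). In that model, combining structure with labels does not change the order of the threshold. For other mismatch laws the gain is unbounded (Theorem 4.2), so the interplay emphasized in [15] can be essential.

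**Prior Literature.** For Erdős–Rényi graphs under a uniformly random permutation, the detection threshold was determined by Wu, Xu and Yu [20], Ding and Du [3], and Feng [6]. These papers obtain sharp constants, which we do not improve. Their converses condition the second moment on the intersection graph. The matching upper bounds use tests designed for that model: maximum overlap [20], densest common subgraphs [3], and tree counts [12].

Other work treats a known alignment [18], sampled subgraphs [8], and the power lost to shuffled nodes [17]. Recovery of the alignment has been studied with partly correct seeds [21], with attributes [7], and in inhomogeneous graphs [19]. Bounds for general structures planted in a single observation appear in [1, 5]. We know of no earlier characterization of the dependence threshold for a general mismatch law, or even for a general permutation group.

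Our converse adapts the cycle decomposition of [3, 6, 20], including the passage to isomorphism classes used in [6]. The main new result is the other direction: whenever no such converse exists, a test does.

The test starts from signed subgraph counts, as in [12]. It smooths them and uses reverse hypercontractivity [13], a method that Liu, van Handel and Verdú [10] developed for converses. In sparse graphs this does not apply directly, because independent noise almost never creates a common edge. Conditioning on the common edges removes that difficulty, but the signed counts may then cancel. We overcome this by coupling a hidden sample of the common pattern to the tester's own noise, and then interpolating in the noise level. A last step converts fractional weights into a hereditary family, using an idea from the decision list compression of Lovett, Wu and Zhang [11].

## 2 Problem Formulation

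We record a labeled graph as a vector indexed by *sites*. Each node is a site holding its label, and each node pair is a site holding an edge indicator. The theory does not use this particular form, so let $S$ be any finite set of sites. Directed edges, hyperedges and edge labels are thereby included.

The *type* of a site $s$ consists of a finite alphabet $\mathcal A_s=\{0,1,\dots\}$, a law $q_s$ with $q_s(0)\ge q_s(1)\ge\dots>0$, and a copy probability $\rho_s\in[0,1]$. We call $0$ the *background* symbol. For a pair with edge probability at most $1/2$, it means "no edge". We write $\rho=(\rho_s)$.

An *alignment* is a type-preserving injection $\pi$ from a subset $\operatorname{dom}\pi\subseteq S$ into $S$. The *mismatch law* $\nu$ is an arbitrary distribution on alignments. It describes what remains unknown about the correspondence. For instance, $\pi$ may be a uniform node permutation, a permutation fixing $k$ unknown nodes, an order-preserving map with gaps, or a bijection between two small unknown subgraphs.

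We observe the records $X,Y$ of two graphs and distinguish two scenarios.

* *Independence*, with law $\mathbb Q$. All entries $X_s\sim q_s$ and $Y_s\sim q_s$ are independent.
* *Dependence*, with law $\mathbb P$. Draw $X$ as above and, independently, $\pi\sim\nu$. Each $s\in\operatorname{dom}\pi$ is *copied* independently with probability $\rho_s$, in which case $Y_{\pi(s)}=X_s$. All other entries of $Y$ are drawn afresh.

This is the copy-or-resample mechanism used in the experiments of [15]. For an edge, $\rho_s$ is the correlation coefficient, so the usual correlated Erdős–Rényi model is a special case. The smallest achievable sum of the two error probabilities is

$$R(\rho):=\sum_{x,y}\min\{\mathbb P(x,y),\mathbb Q(x,y)\}.$$

### 2.1 Basic Results

A *pattern* $F$ is a set of pairs $(s,a)$ with distinct sites $s$ and symbols $a\ne0$. Put

$$\rho^F:=\prod_{(s,a)\in F}\rho_s,\qquad q^F:=\prod_{(s,a)\in F}q_s(a),\qquad \pi F:=\{(\pi(s),a):(s,a)\in F\}.$$

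The last expression is defined when the sites of $F$ lie in $\operatorname{dom}\pi$. The *common pattern* is

$$J_\rho:=\{(s,X_s): s\text{ is copied and }X_s\ne0\}.$$

Given $\pi$, each $s\in\operatorname{dom}\pi$ independently carries the symbol $a\neq 0$ in $J_\rho$ with probability $\rho_sq_s(a)$. A family of patterns is *hereditary* if it is closed under taking subsets. The empty family is allowed.

We need three lemmas, which are proved in Appendix A. In the first two, $J$ is any random pattern whose sites are independent. The first is a version of an inequality of Bollobás and Thomason [2].

**Lemma 2.1.** *Let $J'$ keep each element of $J$ independently with probability $1/2$. For every hereditary family $\mathcal D$,*
$$\mathbb P(J\in\mathcal D)\le\mathbb P(J'\in\mathcal D)^2 .$$

For a function $w$ of $J$, let $\bar w(F)$ be its mean when the sites of $F$ are forced to agree with $F$. Thus $\bar w(F)=\mathbb E[w(J)\mid F\subseteq J]$ whenever the condition has positive probability.

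**Lemma 2.2.** *Let $0\le w\le1$, and let $\mathcal B$ be a family of patterns with $\bar w(F)\le\delta^24^{-|F|}$ for all $F\in\mathcal B$. Then*
$$\mathbb E\big[w(J)\,\mathbf 1\{J\text{ contains a member of }\mathcal B\}\big]\le\delta .$$

The third lemma is a reverse hypercontractive inequality of the kind proved in [13].

**Lemma 2.3.** *Let $(\xi_i,\eta_i)$ be finitely many independent pairs of finite-valued random variables, with $\mathbb P(\eta_i=z\mid\xi_i)\ge\frac12\mathbb P(\eta_i=z)$ almost surely for all $i,z$. For every real function $f$ with $\mathbb Ef(\eta)\ne0$,*
$$\mathbb E\left[\frac1{\mathbb E[f(\eta)^2\mid\xi]}\right]\le\frac1{(\mathbb Ef(\eta))^2}.$$

### 2.2 The Pattern Series

A *hereditary system* $\mathcal F=(\mathcal F_\pi)$ assigns to each alignment $\pi$ a hereditary family of patterns on $\operatorname{dom}\pi$. With $\pi,\pi'$ drawn independently from $\nu$, its *pattern series* is

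$$\begin{aligned}Z(\mathcal F;\rho)&:=\sum_F(\rho^F)^2\,\mathbb P\big(F\in\mathcal F_\pi\cap\mathcal F_{\pi'},\ \pi F=\pi'F\big)\\&\phantom{:}=\sum_{F,F'}(\rho^F)^2\,\mathbb P\big(F\in\mathcal F_\pi,\ \pi F=F'\big)^2.\end{aligned}\tag{2}$$

The quantity that governs detection is

$$Z_\delta(\rho):=\min\big\{Z(\mathcal F;\rho):\ \mathbb P(J_\rho\in\mathcal F_\pi)\ge\delta\big\}.\tag{3}$$

It is nondecreasing in $\rho$ and in $\delta$.

Suppose that $\nu$ is uniform on a group $\Gamma$ of permutations of $S$, and that $\mathcal F$ is a single $\Gamma$-invariant family. Then $\mathbb P(\pi F=\pi'F)$ is the reciprocal of the size of the orbit of $F$, so

$$Z(\mathcal F;\rho)=\sum_{[F]\in\mathcal F/\Gamma}(\rho^F)^2.$$

We write $Z^\Gamma_\delta(\rho)$ for the minimum in (3) over such families.

**Example 2.4.** Consider $\mathcal G(n,p)$ without labels, under a uniform node permutation.

(1) Let $\mathcal F$ contain all graphs. The series is then the ordinary second moment of the likelihood ratio, and it diverges once $\rho^2\ge(2+\varepsilon)\log n/n$, whatever the value of $p$ [20]. For $p=n^{-0.9}$ the true threshold has order $n^{-0.1}$. Without the minimization in (3), the answer would be wrong by a polynomial factor.

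(2) Let $\mathcal F$ contain the forests. The series stays bounded when $\rho^2$ is bounded away from Otter's constant $0.338\ldots$ from below [14]. The common pattern is a forest with probability bounded away from zero when $np\rho\le c<1$. Theorem 3.2 below then gives the sharp converse of [6].

## 3 Main Results

We begin with a duality statement. It produces a weighted pattern count that is large with high probability, at the scale of the pattern series. Let $J=J_{\rho/8}$, and define a random vector indexed by pairs of patterns:

$$v(F,F'):=\frac{\mathbf 1\{F\subseteq J,\ \pi F=F'\}}{64^{|F|}\,q^F}.\tag{4}$$

**Proposition 3.1.** *For each $\delta\in(0,\frac12]$ there are a deterministic unit vector $x\ge0$ and a hereditary system $\mathcal G$ such that*
$$\mathbb P(J\in\mathcal G_\pi)\ge\delta,\qquad \mathbb P\Big(\langle x,v\rangle<\tfrac\delta2\sqrt{Z(\mathcal G;\rho/2048)}\Big)\le2\delta .$$
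*If $\nu$ is uniform on a group $\Gamma$, then $\mathcal G$ can be taken to be a single $\Gamma$-invariant family.*

Appendix B contains the proof.

### 3.1 Undetectable Dependence

A hereditary system with a small series rules out every test.

**Theorem 3.2.** *For every $\delta\in(0,1]$,*
$$R(\rho)\ge\frac{\delta^2}{1+Z_\delta(\rho)}\qquad\text{and}\qquad R(\rho)\ge1-\sqrt{Z_\delta(\rho)+1-2\delta}.$$

*Proof.* Let $\mathcal F$ attain the minimum in (3). Let $L$ be the density, with respect to $\mathbb Q$, of the measure $\mathbb P\big((X,Y)\in\cdot\,,\ J_\rho\in\mathcal F_\pi\big)$. Then $\delta\le\mathbb E_{\mathbb Q}L\le1$ and $R(\rho)\ge\mathbb E_{\mathbb Q}\min\{L,1\}$. Writing $C$ for the set of copied sites and $J(C,x)$ for the resulting common pattern,

$$L(x,y)=\mathbb E_{\pi,C}\Big[\mathbf 1\{J(C,x)\in\mathcal F_\pi\}\prod_{s\in C}\frac{\mathbf 1\{x_s=y_{\pi(s)}\}}{q_s(x_s)}\Big].$$

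We claim that $\mathbb E_{\mathbb Q}L^2\le Z(\mathcal F;\rho)$.

Expand the square using an independent copy $(\pi',C')$, and fix $\pi,\pi'$. Draw a link from $X_s$ to $Y_{\pi(s)}$ for each $s\in\operatorname{dom}\pi$, and call it *active* if $s\in C$. Do the same for $\pi'$ and $C'$. The resulting multigraph consists of paths and even cycles, where a doubled link is a cycle of length two. All sites in a component have the same type.

Apart from the two indicators involving $\mathcal F$, the weight of a configuration $(C,C',x,y)$ is nonnegative and factorizes over components. Within a component there are two cases.

* If the active links contain no cycle, summing over the symbols gives $1$.
* If the component is a cycle with $2j$ links, all of them active, then every constant assignment of symbols has weight $q_s(a)^{2j}q_s(a)^{-2j}=1$. Other assignments have weight zero. The links are all active with probability $\rho_s^{2j}$.

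Call a cycle *closed* if all its links are active and its symbol is not $0$. Being closed with a specified symbol has weight $\rho_s^{2j}$. All other states of the cycle have total weight $(1-\rho_s^{2j})+\rho_s^{2j}=1$.

Let $F$ be the pattern formed by the $X$-entries of the closed cycles. The configurations producing a given $F$ have total weight $(\rho^F)^2$, and $\pi F=\pi'F$. Moreover $F\subseteq J(C,x)\cap J(C',x)$. By heredity, the product of the two indicators is at most $\mathbf 1\{F\in\mathcal F_\pi\cap\mathcal F_{\pi'}\}$. Summing over $F$ and averaging over $\pi,\pi'$ proves the claim.

By Cauchy–Schwarz,

$$\delta^2\le(\mathbb E_{\mathbb Q}L)^2\le\mathbb E_{\mathbb Q}\min\{L,1\}\cdot\mathbb E_{\mathbb Q}\big[L\max\{L,1\}\big]\le R(\rho)\,\big(1+Z_\delta(\rho)\big).$$

The second bound follows from $1-R(\rho)\le\mathbb E_{\mathbb Q}(1-L)_+\le\big(\mathbb E_{\mathbb Q}(1-L)^2\big)^{1/2}$. ∎

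### 3.2 Detectable Dependence

The central result is that Theorem 3.2 describes the only obstruction.

**Theorem 3.3.** *For each $\delta\in(0,\frac12]$ there is a statistic $T(X,Y)\ge0$ such that, for all $\alpha\in(0,1)$,*
$$\mathbb Q(T>1/\alpha)\le\alpha,\qquad \mathbb P(T\le1/\alpha)\le4\delta+\frac{22}{\alpha\,\delta^2\,Z_\delta(\rho/3000)}.$$
*If $\nu$ is uniform on a group $\Gamma$, this also holds with $Z_\delta^\Gamma$ in place of $Z_\delta$.*

*Proof.* **Step 1: enlarging the background.** The tester first replaces every even symbol by $0$. This gives a model of the same kind, with the same $\rho$ and $\nu$. Since the symbols were ordered by probability, the new background has probability at least $1/2$ at every site. Apply Proposition 3.1 to this merged model, obtaining $x$ and $\mathcal G$, and put $Z:=Z(\mathcal G;\rho/2048)$. We claim that

$$Z\ge Z_\delta(\rho/3000),\tag{5}$$

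where the right side refers to the original model.

For a pattern $F$ of the original model, let $g(F)$ replace each even symbol $a\ge2$ by $a-1$. Set $\mathcal F_\pi=\{F:g(F)\in\mathcal G_\pi\}$, which is hereditary. In $g(J_{\rho/16})$, an odd symbol $a$ appears at a site $s\in\operatorname{dom}\pi$ with probability

$$\rho_s\,\frac{q_s(a)+q_s(a+1)}{16}\le\frac{\rho_sq_s(a)}8 .$$

So $g(J_{\rho/16})$ can be coupled as a subset of the merged model's $J_{\rho/8}$. It follows that $\mathbb P(J_{\rho/3000}\in\mathcal F_\pi)\ge\delta$.

A pattern of size $k$ has at most $2^k$ preimages under $g$, and $\pi F=\pi'F$ implies $\pi g(F)=\pi'g(F)$. Hence

$$Z(\mathcal F;\rho/3000)\le Z(\mathcal G;\sqrt2\,\rho/3000)\le Z.$$

This proves (5). In the group case $\mathcal F$ is a single invariant family, so (5) holds for $Z^\Gamma_\delta$ as well. From now on we work in the merged model.

**Step 2: the statistic.** For $a\ne0$ let

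$$\varphi_{s,a}(z):=\frac{\mathbf 1\{z=a\}}{\sqrt{q_s(a)}}-\frac{\sqrt{q_s(a)}}{q_s(0)}\,\mathbf 1\{z=0\},\qquad \varphi_F(X):=\prod_{(s,a)\in F}\varphi_{s,a}(X_s).$$

Each $\varphi_{s,a}$ has mean zero under $q_s$. Their Gram matrix has entries $\mathbf 1\{a=b\}+\sqrt{q_s(a)q_s(b)}/q_s(0)$, so its norm is at most $1/q_s(0)\le2$. For $k\ge0$ define

$$T_k(X,Y):=2^{-k}\sum_{|F|=|F'|=k}x(F,F')\,\varphi_F(X)\,\varphi_{F'}(Y).$$

Terms involving different sets of entries are orthogonal under $\mathbb Q$. For a fixed set of $2k$ entries, the Gram matrix is a tensor product of norm at most $4^k$. Therefore $\sum_k\mathbb E_{\mathbb Q}T_k^2\le\|x\|^2=1$.

For $\tau\in[\frac12,1]$ put $\beta=\sqrt\tau/4$. Form $(X^\tau,Y^\tau)$ by retaining each entry of $X$ and of $Y$ independently with probability $\beta$, and resampling it otherwise. Let $\operatorname{avg}_\tau$ denote the uniform average over $[\frac12,1]$. The statistic is

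$$T:=\sum_k\operatorname{avg}_\tau\ \mathbb E\big[T_k(X^\tau,Y^\tau)^2\,\big|\,X,Y\big].\tag{6}$$

Resampling preserves $\mathbb Q$, so $\mathbb E_{\mathbb Q}T\le1$. Markov's inequality gives the first assertion.

**Step 3: coupling the noise to hidden marks.** Under $\mathbb P$, *mark* each copied site independently with probability $1/8$. Let $\Theta$ consist of $\pi$, the marked sites and their symbols. The marked non-background entries form a pattern $J$, and $(\pi,J)$ has the law used in (4).

Call $(X_s,Y_{\pi(s)})$ a *cell* for each $s\in\operatorname{dom}\pi$. Every remaining entry of $X$ or $Y$ is a cell by itself. At a copied site, we draw the two retention coins as follows.

| Site | Both retained | Only $X_s$ retained | Only $Y_{\pi(s)}$ retained | Neither retained |
|---|---|---|---|---|
| marked | $\tau/2$ | $(1-\tau)/2$ | $(1-\tau)/2$ | $\tau/2$ |
| copied, unmarked | $0$ | $(16\beta-1)/14$ | $(16\beta-1)/14$ | $8(1-2\beta)/7$ |

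All other coins are independent Bernoulli($\beta$). Since $\tau=16\beta^2$, mixing the two rows with weights $1/8$ and $7/8$ gives

$$\big(\beta^2,\ \beta(1-\beta),\ \beta(1-\beta),\ (1-\beta)^2\big).$$

Once the marks are forgotten, this is exactly the noise of Step 2. The joint law of $(\Theta,X,Y)$ does not depend on $\tau$.

Given $\Theta$, the cells together with their noisy versions are independent. Each satisfies the hypothesis of Lemma 2.3, with $\xi_i$ the cell and $\eta_i$ its noisy version:

* A marked cell is determined by $\Theta$, so the hypothesis is trivial.
* The noisy version of an unmarked pair has law $q_s\otimes q_s$. Indeed, either the site was not copied, or at least one of its entries is resampled. In both cases the two entries are both resampled with probability at least $1/2$, whatever their values, because $\beta\le1/4$.
* A single entry has noisy law $q_s$ and is resampled with probability at least $3/4$.

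Define

$$W_{k,\tau}:=\mathbb E[T_k(X^\tau,Y^\tau)^2\mid\Theta,X,Y],\qquad m_k(\tau):=\mathbb E[T_k(X^\tau,Y^\tau)\mid\Theta].$$

Lemma 2.3 gives $\mathbb E[1/W_{k,\tau}\mid\Theta]\le m_k(\tau)^{-2}$ whenever $m_k(\tau)\neq0$. Put

$$W:=\sum_k\operatorname{avg}_\tau W_{k,\tau},\qquad D:=\sum_k\operatorname{avg}_\tau m_k(\tau)^2.$$

By Cauchy–Schwarz, $D^2\le W\sum_k\operatorname{avg}_\tau\big(m_k(\tau)^4/W_{k,\tau}\big)$, where terms with $m_k(\tau)=0$ are omitted. Consequently

$$\mathbb E[W\mid X,Y]=T,\qquad \mathbb E[1/W\mid\Theta]\le1/D.\tag{7}$$

**Step 4: extracting an unsigned count.** Condition on $\Theta$. The product $\varphi_F(X^\tau)\varphi_{F'}(Y^\tau)$ has mean zero unless all the entries it involves lie in marked cells. Consider a marked cell with symbol $a$.

* If one of its entries is involved, it contributes a factor $\frac12\varphi_{s,b}(a)$.
* If both are involved, it contributes $\frac\tau2\varphi_{s,b}(a)\varphi_{s,b'}(a)$.

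Thus $m_k$ is a polynomial in $\tau$ of degree at most $k$. A term contributes to the coefficient of $\tau^k$ only if the sites of $F$ are all marked and $\pi$ maps them onto the sites of $F'$.

All such contributions are nonnegative. Indeed, $x\ge0$, and $\varphi_{s,b}(a)\varphi_{s,b'}(a)$ is positive for $a=0$ and equals $\mathbf 1\{b=b'=a\}/q_s(a)$ for $a\ne0$. Keeping only the terms with $F\subseteq J$ and $F'=\pi F$, the coefficient of $\tau^k$ is at least

$$4^{-k}\sum_{F\subseteq J,\ |F|=k}\frac{x(F,\pi F)}{q^F}=16^ku_k,$$

where $u_k$ is the part of $\langle x,v\rangle$ coming from patterns of size $k$.

The lower coefficients cannot cancel this one throughout the interval. By the extremal property of Legendre polynomials, a monic polynomial of degree $k$ has mean square on $[\frac12,1]$ at least

$$\frac{4^{-k}}{(2k+1)\binom{2k}k^2}\ge64^{-k}.$$

Hence $\operatorname{avg}_\tau m_k^2\ge4^ku_k^2$. Since $\sum_{k\ge0}4^{-k}=4/3$, Cauchy–Schwarz gives

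$$D\ge\tfrac34\langle x,v\rangle^2.\tag{8}$$

**Step 5: the error under dependence.** By (8) and Proposition 3.1, $D\ge3\delta^2Z/16$ except with probability at most $2\delta$. Let $\theta=1/\alpha$. The second part of (7) and Markov's inequality give

$$\mathbb P(W\le2\theta)\le2\delta+\frac{32\,\theta}{3\delta^2Z}.$$

On the event $T\le\theta$, the first part of (7) gives $\mathbb P(W\le2\theta\mid X,Y)\ge\frac12$. So $\mathbb P(T\le\theta)\le2\,\mathbb P(W\le2\theta)$. Together with (5), this completes the proof. ∎

The two theorems combine into the threshold formula.

**Theorem 3.4.** *For every collection of site types, every mismatch law and every $\delta\in(0,\frac12]$,*
$$\frac{\delta^2}{1+Z_\delta(\rho)}\ \le\ R(\rho)\ \le\ 4\delta+\frac{10}{\delta\sqrt{Z_\delta(\rho/3000)}}.$$
*Consequently, along any sequence of models:*

* *if $R(\rho)\to0$, then $Z_\delta(\rho)\to\infty$ for every fixed $\delta>0$;*
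* *if $Z_\delta(\rho/3000)\to\infty$ for every fixed $\delta>0$, then $R(\rho)\to0$.*

*If $\nu$ is uniform on a group $\Gamma$, the same statements hold for $Z_\delta^\Gamma$.*

*Proof.* The lower bound is Theorem 3.2, together with $Z_\delta\le Z_\delta^\Gamma$ in the group case. For the upper bound, take $\alpha=\sqrt{22/(\delta^2Z_\delta(\rho/3000))}$ in Theorem 3.3. If this value is at least $1$, the bound is trivial. ∎

For groups, the formula locates the whole transition from guessing to reliable detection.

**Corollary 3.5.** *Let $\nu$ be uniform on a group, let all copy probabilities equal $\rho$, and define $\rho_E\in(0,1]$ by (1). For every integer $j\ge0$,*
$$\rho\le2^{-j}\rho_E\ \Longrightarrow\ R(\rho)\ge1-2\cdot2^{-j/2},$$
$$\rho\ge6000\cdot2^j\rho_E\ \Longrightarrow\ R(\rho)\le14\cdot2^{-j/2}.$$

*Proof.* Let $\mathcal F$ satisfy (1) at $\rho_E$, and let $\rho\le2^{-j}\rho_E$. Applying Lemma 2.1 $j$ times gives $\mathbb P(J_\rho\in\mathcal F)\ge2^{-2^{-j}}\ge1-2^{-j}$. Also $Z(\mathcal F;\rho)\le1+4^{-j}$. The second bound of Theorem 3.2 gives the first claim.

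For the second claim we may assume $j\ge2$. Put $\delta=2^{-j/2}$, and let $\mathcal F$ be any invariant hereditary family with $\mathbb P(J_{\rho/3000}\in\mathcal F)\ge\delta$. By Lemma 2.1, $\mathbb P(J_{2\rho_E}\in\mathcal F)\ge\delta^{2^{-j}}\ge\frac12$. The definition of $\rho_E$ forces $Z(\mathcal F;2\rho_E)>2$, so the nonempty patterns contribute more than $1$. Hence $Z(\mathcal F;\rho/3000)\ge4^j$, and Theorem 3.4 applies. ∎

The formula also compares models whose thresholds have not been computed.

**Corollary 3.6.** *Suppose $R(\rho/3000)\to0$ along a sequence of models with edge probabilities at most $1/2$. Raise the edge probabilities in any way that keeps them at most $1/2$ and keeps the alignments type-preserving. Then $R(\rho)\to0$ in the new models.*

*Proof.* The series (2) does not involve the edge probabilities. Raising them makes the common pattern stochastically larger, so $Z_\delta$ cannot decrease. Now use both parts of Theorem 3.4. ∎

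**Remark 1.** The constant $3000$ is not optimized. The theorem determines the order of the threshold and not its sharp constant. It assumes known marginals and independent sites, and so it does not cover geometric contact graphs, for example.

**Remark 2.** Our null hypothesis is full independence. The null in [15] is that the structure *or* the labels are independent. For that null, one obtains level $\alpha$ by applying Theorem 3.3 to the edge sites and the label sites separately, and rejecting only if both tests reject. We do not claim that this is optimal.

### 3.3 Threshold Computation and Time Complexity

The decision threshold for (6) is $\theta^*=1/\alpha$ in every model. The level guarantee uses only $\|x\|=1$ and the marginals. It therefore remains valid if $\nu$ or $\rho$ is misspecified.

The vector $x$ comes from the convex quadratic program in Appendix B. In general this program, and the sum (6), have exponential size. An efficient test that reaches the threshold in all models should not be expected, given the evidence of computational hardness for sparse Erdős–Rényi graphs [4]. To locate the threshold, however, one only has to count patterns, as the next section illustrates.

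## 4 Applications

We write $\rho_{\rm str}$ for the copy probability of node pairs and $\rho_{\rm lab}$ for that of labels.

### 4.1 Sparse Labeled Graphs with a Partly Correct Alignment

Let both graphs be $\mathcal G(n,p)$ with $n^{-1}\le p\le n^{-1/2-\varepsilon}$, for a fixed $\varepsilon>0$. Labels follow a fixed law on a fixed alphabet $\mathcal A$ with at least two symbols. The alignment fixes a uniformly random set of $k\le n/2$ nodes and permutes the others uniformly.

**Theorem 4.1.** *Let*
$$\Delta:=\max\Big\{\rho_{\rm str}\,np,\ \ \rho_{\rm str}\frac{k^2}n,\ \ \rho_{\rm lab}\Big(1+\frac k{\sqrt n}\Big)\Big\}.$$
*If $\Delta\to0$, then $R\to1$. If $\Delta\to\infty$, then $R\to0$.*

Thus an alignment begins to help with the labels at about $\sqrt n$ correct nodes. It begins to help with the structure only when $k^2$ reaches the order of the number of edges.

*Proof.* Suppose $\Delta\to0$. Let $\mathcal F$ consist of the patterns whose edges form a forest. Since $np\rho_{\rm str}\to0$, the common pattern lies in $\mathcal F$ with probability $1-o(1)$.

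For distinct nodes $u_1,\dots,u_r$, summing over which of them belong to the fixed set gives

$$\mathbb P\big(\pi(u_i)=u_i'\text{ for all }i\big)\le\prod_{i=1}^r\Big(\frac kn\mathbf 1\{u_i=u_i'\}+\frac{2e}n\Big).$$

Here we used $N(N-1)\cdots(N-j+1)\ge(N/e)^j$ with $N=n-k$.

Let $F$ involve $r(F)$ nodes. If $\pi F=\pi'F$, then $\pi=\pi'\sigma$ on these nodes for some automorphism $\sigma$ of $F$. Multiplying two of the bounds above and summing over the images yields

$$\mathbb P(\pi F=\pi'F)\le|\operatorname{Aut}F|\,(\lambda/n)^{r(F)},\qquad\lambda:=36+k^2/n.$$

There are at most $n^{r(F)}/|\operatorname{Aut}F|$ copies of $F$. So $Z(\mathcal F;\rho)\le\sum_{[F]}(\rho^F)^2\lambda^{r(F)}$, where the sum is over isomorphism classes.

This weight is multiplicative over components. Isolated labeled nodes have total weight $y=(|\mathcal A|-1)\rho_{\rm lab}^2\lambda$. There are at most $4^j$ trees with $j$ edges, so all connected classes have total weight at most

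$$\zeta=y+\sum_{j\ge1}4^j\rho_{\rm str}^{2j}(\lambda+y)^{j+1}.$$

Since $y\to0$ and $\rho_{\rm str}\lambda\to0$, we have $\zeta\to0$. Thus $Z(\mathcal F;\rho)\le1/(1-\zeta)\to1$, and Theorem 3.2 gives $R\to1$.

Now suppose $\Delta\to\infty$. Passing to subsequences, we may assume that one of its three terms diverges. Fix $\delta>0$, and let $\rho'$ be the copy probability in that term, divided by $3000$.

*Second or third term.* Consider the $N$ one-entry patterns consisting of an edge or, respectively, of a node with label $1$. Every $\pi$ fixes at least $M$ of them, where $(M,N)=\big(\binom k2,\binom n2\big)$ or $(k,n)$. Each appears in $J_{\rho/3000}$ with the same probability $\kappa$, and $\kappa M\to\infty$. For edges this uses $np\ge1$.

Let $\mathcal F$ be feasible for $Z_\delta(\rho/3000)$. With probability at least $\delta/2$ over $\pi$, we have $\mathbb P(J_{\rho/3000}\in\mathcal F_\pi\mid\pi)\ge\delta/2$. For such $\pi$ and large $n$, the family $\mathcal F_\pi$ omits at most $\kappa^{-1}\log(2/\delta)\le M/2$ of these patterns. Summing over them gives $\sum_F\mathbb P(F\in\mathcal F_\pi,\ \pi F=F)\ge\delta M/4$. By (2) and Cauchy–Schwarz,

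$$Z(\mathcal F;\rho/3000)\ge\frac{\rho'^2\delta^2M^2}{16N}\to\infty.$$

*First term.* The tester may discard the labels and relabel one graph uniformly at random. This reduces the problem to the full symmetric group. Put $N=\binom n2$ and $m=\lfloor\rho'pN/2\rfloor$, so that $m/n\to\infty$.

The pattern $J_{\rho'}$ has at least $m$ edges with probability $1-o(1)$. On that event, a random $m$-subset of it is a uniformly random $m$-edge graph. Every feasible invariant family therefore contains at least $\frac\delta2\binom Nm$ graphs with $m$ edges. For large $n$ we have $\rho'/p=\rho'np/(np^2)\ge n^{2\varepsilon}$, so

$$Z^\Gamma_\delta(\rho')\ge\frac\delta2\binom Nm\frac{\rho'^{2m}}{n!}\ge\frac\delta2\cdot\frac{(\rho'/p)^m}{n!}\to\infty.$$

In each case Theorem 3.4 gives $R\to0$. ∎

### 4.2 Reinforcement of Structure and Labels

Each term of $\Delta$ involves only structure or only labels. This is special to that mismatch law. In general a common edge can act as a landmark that aligns many labels.

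**Theorem 4.2.** *There are models with uniform binary labels, group mismatches and $\rho_{\rm str},\rho_{\rm lab}\to0$ that have the following property. For every constant $t>0$, at copy probabilities $(t\rho_{\rm str},t\rho_{\rm lab})$:*

* *the optimal error from the edges alone tends to $1$;*
* *the optimal error from the labels alone tends to $1$;*
* *the optimal error from edges and labels together tends to $0$.*

*Proof.* Let $b\to\infty$ through primes. Take $B=b^{6b}$ blocks of nodes, each a copy of the field $\mathbb F_b$. The group $\Gamma$ permutes the blocks and applies a separate invertible affine map within each block. Only pairs inside a block are edge sites, each with edge probability $p=b^{-4b}$. Let $\rho_{\rm str}=1/\log b$ and $\rho_{\rm lab}^2=\sqrt{\log b}/b$.

*Edges alone.* Since $Bb^4p^2\to0$, with high probability no block has two edges. The affine group is $2$-transitive, so the patterns with at most one edge per block form one orbit of each size. Their series is at most $1/(1-t^2\rho_{\rm str}^2)\to1$, and Theorem 3.2 applies.

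*Labels alone.* Take the family of all patterns. An orbit is a multiset of affine orbits of nonempty subsets of $\mathbb F_b$. Every subset with at least two elements is equivalent to one containing $\{0,1\}$. With $y=t^2\rho_{\rm lab}^2$, these affine orbits have total weight at most $\zeta=y+y^2(1+y)^b\to0$. The series is at most $1/(1-\zeta)\to1$, and Theorem 3.2 applies again.

*Both.* Put $t'=t/3000$. Consider the $2^b$ patterns in a block that consist of the edge $\{0,1\}$ and an arbitrary set of nodes labeled $1$. At copy probabilities $(t'\rho_{\rm str},t'\rho_{\rm lab})$ and for large $b$, each is contained in the common pattern with probability at least $p\,b^{-b-1}$.

The blocks are independent and $Bp=b^{2b}$. So with high probability each of these patterns occurs in some block. For fixed $\delta$ and large $b$, every feasible invariant family therefore contains them all. The stabilizer of $\{0,1\}$ in the affine group has order two, so each orbit contains at most two of them. Hence

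$$Z^\Gamma_\delta\ge\tfrac12\,t'^2\rho_{\rm str}^2\,(1+t'^2\rho_{\rm lab}^2)^b\to\infty,$$

and Theorem 3.4 applies. ∎

## 5 Conclusion

For labeled graphs with independent sites and copy-or-resample dependence, the detection threshold under any mismatch law is determined, up to a universal constant, by a weighted count of the patterns that the graphs typically share. In particular, conditioning on a hereditary property of the common pattern always suffices to prove a converse of the right order. The formula gives the value of a partly correct alignment, and it shows that structure and labels can reinforce each other without bound. The best universal constant, and the extension to graphs with dependent edges, remain open.

## References

[1] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. 2010. On combinatorial testing problems. *Annals of Statistics* 38, 5.

[2] B. Bollobás and A. Thomason. 1987. Threshold functions. *Combinatorica* 7, 1.

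[3] J. Ding and H. Du. 2023. Detection threshold for correlated Erdős–Rényi graphs via densest subgraph. *IEEE Transactions on Information Theory* 69, 8.

[4] J. Ding, H. Du, and Z. Li. 2023. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931.

[5] D. Elimelech and W. Huleihel. 2025. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.

[6] C. Feng. 2025. Strong detection threshold for correlated Erdős–Rényi graphs with constant average degree. arXiv:2506.12752.

[7] D. Huang, C. Tian, and P. Yang. 2026. Attributed network alignment: statistical limits and efficient algorithm. arXiv:2604.04365.

[8] D. Huang and P. Yang. 2026. Sample complexity of correlation detection in Erdős–Rényi graphs. arXiv:2601.13966.

[9] J. Kahn and G. Kalai. 2007. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing* 16, 3.

[10] J. Liu, R. van Handel, and S. Verdú. 2018. Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

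[11] S. Lovett, K. Wu, and J. Zhang. 2020. Decision list compression by mild random restrictions. In *Proceedings of the 52nd ACM Symposium on Theory of Computing*.

[12] C. Mao, Y. Wu, J. Xu, and S. H. Yu. 2024. Testing network correlation efficiently via counting trees. *Annals of Statistics* 52, 6.

[13] E. Mossel, K. Oleszkiewicz, and A. Sen. 2013. On reverse hypercontractivity. *Geometric and Functional Analysis* 23, 3.

[14] R. Otter. 1948. The number of trees. *Annals of Mathematics* 49, 3.

[15] N. Papagiannis, V. M. Prabantu, A. Grama, and W. Szpankowski. Testing statistical dependence in labeled graphs under mismatches.

[16] J. Park and H. T. Pham. 2024. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society* 37, 1.

[17] A. Saxena and V. Lyzinski. 2022. Lost in the shuffle: testing power in the presence of errorful network vertex labels. arXiv:2208.08638.

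[18] Y. Song, C. E. Priebe, and M. Tang. 2023. Independence testing for inhomogeneous random graphs. arXiv:2304.09132.

[19] L. Vassaux. 2026. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.

[20] Y. Wu, J. Xu, and S. H. Yu. 2020. Testing correlation of unlabeled random graphs. arXiv:2008.10097.

[21] L. Yu, J. Xu, and X. Lin. 2020. Graph matching with partially-correct seeds. arXiv:2004.03816.

## A Proofs of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* We use induction on the number of sites. The case of no sites is trivial.

Let $J_1$ and $J_1'$ be the states of the first site in $J$ and $J'$. Each is a symbol or is blank. Let $f(a)$ be the probability that $J'\in\mathcal D$ when its first site is forced into state $a$. By induction, the corresponding probability for $J$ is at most $f(a)^2$.

By heredity, $f(a)\le c:=f(\text{blank})$. Write $\mathbb Ef(J_1)=c-y$, so that $\mathbb Ef(J_1')=c-y/2$. Then

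$$\mathbb P(J\in\mathcal D)\le\mathbb Ef(J_1)^2\le c(c-y)\le(c-y/2)^2=\mathbb P(J'\in\mathcal D)^2.\qquad∎$$

*Proof of Lemma 2.2.* Discard the members of $\mathcal B$ with $\mathbb P(F\subseteq J)=0$, and order the rest arbitrarily. Let

$$d(F):=\mathbb P(J\text{ contains no earlier member of }\mathcal B\mid F\subseteq J).$$

Define $d'(F)$ in the same way for the thinned pattern $J'$.

Under either conditioning, the sites outside $F$ keep their original laws. The event in question is a hereditary condition on those sites. So Lemma 2.1 gives $d(F)\le d'(F)^2$. Therefore

$$\begin{aligned}\mathbb E\big[w(J)\,\mathbf 1\{F\text{ is the first member in }J\}\big]&\le\mathbb P(F\subseteq J)\min\{d(F),\bar w(F)\}\\&\le\mathbb P(F\subseteq J)\sqrt{d(F)\,\bar w(F)}\\&\le\delta\,2^{-|F|}\,\mathbb P(F\subseteq J)\,d'(F)\\&=\delta\,\mathbb P(F\text{ is the first member in }J').\end{aligned}$$

The events on the last line are disjoint. Summing over $F\in\mathcal B$ proves the lemma. ∎

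*Proof of Lemma 2.3.* Replacing $f$ by $|f|$, we may assume $f\ge0$.

First consider one pair. Normalize so that $\mathbb Ef(\eta)=1$, and put $B=\mathbb Ef(\eta)^2\ge1$. Let $\mu$ be the law of $\eta$. By hypothesis, the conditional law of $\eta$ given $\xi$ is $\frac12\mu+\frac12K(\xi,\cdot)$ for a Markov kernel $K$. Averaging over $\xi$ shows that $\mathbb EK(\xi,\cdot)=\mu$.

Put $u=Kf(\xi)$. Then $\mathbb Eu=1$, and Jensen's inequality gives

$$\mathbb E(u-1)^2\le B-1,\qquad\mathbb E[f(\eta)^2\mid\xi]\ge\tfrac12(B+u^2).$$

We use the identity

$$\frac1{B+1}+\frac{(u-1)^2-2(u-1)}{(B+1)^2}-\frac1{B+u^2}=\frac{(u-1)^2\big((u-1)^2+2B-2\big)}{(B+1)^2(B+u^2)}.$$

Its right side is nonnegative. Taking expectations,

$$\mathbb E\frac2{B+u^2}\le\frac2{B+1}+\frac{2(B-1)}{(B+1)^2}=\frac{4B}{(B+1)^2}\le1.$$

This proves the lemma for one pair.

For several pairs, write $\xi=(\xi_1,\xi')$ and $\eta=(\eta_1,\eta')$, and let $\mu_1$ be the law of $\eta_1$. Fix $\xi'$, and apply the one-pair case to $h(z)=\mathbb E[f(z,\eta')^2\mid\xi']^{1/2}$. This gives

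$$\mathbb E\left[\frac1{\mathbb E[f(\eta)^2\mid\xi]}\,\middle|\,\xi'\right]\le\Big(\sum_z\mu_1(z)h(z)\Big)^{-2}\le\frac1{\mathbb E[\bar f(\eta')^2\mid\xi']},$$

where $\bar f=\sum_z\mu_1(z)f(z,\cdot)$ and the last step is Minkowski's inequality. Applying the induction hypothesis to $\bar f$ completes the proof. ∎

## B Proof of Proposition 3.1

We use the standard variational argument for equilibrium measures. Among all functions $w(\pi,J)$ with $0\le w\le1$ and $\mathbb Ew=2\delta$, choose one that minimizes the Euclidean norm of

$$z:=\mathbb E[w\,v].$$

A minimizer exists by compactness. We have $z\ge0$ and $z(\emptyset,\emptyset)=2\delta$, so $x:=z/\|z\|$ is a nonnegative unit vector.

The attainable vectors form a convex set, and $z$ is its point of least norm. Hence $\langle x,\mathbb E[w'v]\rangle\ge\|z\|$ for every admissible $w'$.

Let $A$ be the event that $\langle x,v\rangle<\|z\|/(2\delta)$. If $\mathbb P(A)\ge2\delta$, then $w'=2\delta\,\mathbf 1_A/\mathbb P(A)$ is admissible and violates the preceding inequality. So

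$$\mathbb P\Big(\langle x,v\rangle<\frac{\|z\|}{2\delta}\Big)<2\delta.\tag{9}$$

For each $\pi$ and each pattern $F$ on $\operatorname{dom}\pi$, let $\bar w_\pi(F)$ be the mean of $w(\pi,J)$ given $\pi$, with $F$ forced into $J$. Define

$$\mathcal G_\pi:=\big\{F:\ \bar w_\pi(F_0)>\delta^24^{-|F_0|}\text{ for every }F_0\subseteq F\big\}.$$

This family is hereditary. Lemma 2.2, applied conditionally on $\pi$, gives $\mathbb E[w\,\mathbf 1\{J\notin\mathcal G_\pi\}]\le\delta$. Therefore

$$\mathbb P(J\in\mathcal G_\pi)\ge\mathbb Ew-\delta=\delta.$$

Since $\mathbb P(F\subseteq J\mid\pi)=8^{-|F|}\rho^Fq^F$ for $F$ on $\operatorname{dom}\pi$, definition (4) gives

$$z(F,F')=\frac{\rho^F}{512^{|F|}}\,\mathbb E\big[\mathbf 1\{\pi F=F'\}\,\bar w_\pi(F)\big]\ge\frac{\delta^2\rho^F}{2048^{|F|}}\,\mathbb P(F\in\mathcal G_\pi,\ \pi F=F').$$

Squaring, summing and using (2), we obtain $\|z\|^2\ge\delta^4Z(\mathcal G;\rho/2048)$. Together with (9), this proves the main assertion.

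Finally, suppose that $\nu$ is uniform on $\Gamma$. For $\gamma,\gamma'\in\Gamma$, the map $(\pi,J)\mapsto(\gamma\pi\gamma'^{-1},\gamma'J)$ preserves the law of $(\pi,J)$ and permutes the coordinates of $v$. By convexity, the average of a minimizer over these maps is again a minimizer. This averaged $w$ does not depend on $\pi$ and is $\Gamma$-invariant in $J$. The resulting family $\mathcal G_\pi$ is then the same for all $\pi$ and is $\Gamma$-invariant. ∎
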